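# EVENTUAL SHADOWING FOR STRONGLY CONVEX ADMM FLOWS: ADMISSIBLE MATRICES AND A CUBIC GROWTH THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is modeled by the equation $\dot X=-\lambda\nabla V(X)$. Jung, Shin and Yun proved that its flow has the eventual shadowing property when $V$ is $C^2$ strongly convex and $\lambda$ is symmetric positive definite. In this paper, we show that an invertible matrix $\lambda$ gives a forward complete flow with this property for all such $V$ if and only if $\lambda+\lambda^\top$ is positive definite. If $\lambda+\lambda^\top$ is positive semidefinite and singular, then either the property fails for a quadratic $V$, or cubic growth is a sharp threshold: the property holds for all $C^2$ strongly convex $V=O(\|x\|^3)$, and it fails for some $V=o(\|x\|^3\omega(\|x\|))$, however slowly $\omega$ tends to infinity. The same threshold holds for the second order ADMM flow with any constant positive friction. Finally, for certain nonsymmetric matrices arbitrarily close to the identity, the worst-case ratio of the shadowing error to the size of the jumps is at least doubly exponential in the dimension.

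2020 *Mathematics Subject Classification.* Primary 37N40; Secondary 37C50, 90C25.

*Key words and phrases.* Eventual shadowing property, ADMM flow, heavy ball equation, strongly convex function.

## 1. Introduction

A numerical solution of an optimization flow suffers a small error at every step. The eventual shadowing property [5] asks that such a pseudo-orbit follow a true orbit after a transient. When all true orbits converge to the minimizer, it means that small persistent errors cannot keep the computation away from the minimizer.

We consider the equation

$$\dot X=-\lambda\nabla V(X) \tag{1.1}$$

in $\mathbb R^n$, where $\lambda$ is an invertible matrix and $V$ is $C^2$ strongly convex. Following Jung, Shin and Yun [8], we call its flow *the ADMM flow for $V$ and $\lambda$*. The classical ADMM leads to a symmetric positive definite $\lambda$ [4], and for such matrices the eventual shadowing property holds [8, Theorem 2.3]. For the same matrices, it fails for the second order equation

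$$\ddot X+\gamma\dot X+\lambda\nabla V(X)=0 \tag{1.2}$$

when $\gamma=0$ [8, Theorem 4.1].

These two results are the extreme cases of one problem. In phase space, (1.2) is itself of the form (1.1). Its matrix is skew-symmetric if $\gamma=0$, and has a nonzero singular symmetric part if $\gamma>0$. Nonsymmetric matrices with positive definite symmetric part also occur, in the continuous limit of multi-block ADMM (see the Appendix). We therefore ask for which invertible $\lambda$ the theorem of [8] remains true, and what must be assumed on $V$ in the borderline cases.

For quadratic $V$, convergence of the orbits is the subject of the classical theory of $H$-stable matrices [2, 12]. For (1.2), Orvieto and Lucchi [11] obtained shadowing for quadratic functions and their small perturbations, and Monmarché [10] studied contraction for bounded Hessians and large friction. Our examples show that, without an upper bound on $V$, no constant friction is enough: all orbits converge exponentially, but there are periodic pseudo-orbits with arbitrarily small jumps arbitrarily far from the minimizer.

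For $\lambda=I$, the distance to the minimizer decreases along orbits, and their length is at most $e^{O(n\log n)}$ times the initial distance [9] (see also [3, 6]). We show that a small constant skew-symmetric part of $\lambda$ can make the distance itself grow by a factor $\exp(e^{cn})$.

In Section 2, we state our results on (1.1), and in Section 3 we prove them. In Section 4, we obtain the cubic threshold for (1.2), together with an exact criterion in the radial case.

## 2. Preliminary definitions and statements

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous. A sequence $(x_k)_{k\ge0}$ is a *$\delta$-pseudo-orbit* if $\|f(x_k)-x_{k+1}\|\le\delta$ for all $k$. It is *eventually $\epsilon$-shadowed* if some $x$ satisfies $\|f^k(x)-x_k\|\le\epsilon$ for all large $k$.

**Definition 2.1** ([5]). The map $f$ has the *eventual shadowing property* if to each $\epsilon>0$ there corresponds $\delta>0$ such that all $\delta$-pseudo-orbits are eventually $\epsilon$-shadowed.

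We write $\varphi_t$ for the time $t$-map of (1.1). Only $t\ge0$ is used, since solutions may blow up in negative time even for $\lambda=I$.

**Definition 2.2** ([8]). The ADMM flow has the *eventual shadowing property* if all solutions exist for $t\ge0$ and $\varphi_T$ has this property for some $T>0$. It is *point contracting* if all solutions exist for $t\ge0$ and there are $x_*$ and $K,\rho>0$ with $\|\varphi_t(x)-x_*\|\le Ke^{-\rho t}\|x-x_*\|$ for all $x$ and $t\ge0$.

Let $\mathcal V_n$ be the set of $C^2$ functions on $\mathbb R^n$ with $\nabla^2V\succeq\mu I$ for some $\mu>0$. In the proofs, we normalize $V$ so that $\min V=V(0)=0$. Then

$$V(x)\ge\frac\mu2\|x\|^2,\qquad \langle\nabla V(x),x\rangle\ge V(x)+\frac\mu2\|x\|^2,\qquad \|\nabla V(x)\|\ge\mu\|x\|. \tag{2.1}$$

If $\lambda+\lambda^\top\succeq0$, then $V$ does not increase along solutions, so they exist for all $t\ge0$. We will use the condition

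$$\|\nabla V(x)\|\le C\,(1+V(x)-\min V)\quad\text{for some } C \text{ and all } x. \tag{G}$$

We begin with the borderline matrices.

**Theorem 2.3.** *Let $\lambda$ be invertible, with $\lambda+\lambda^\top\succeq0$ and $N=\ker(\lambda+\lambda^\top)\ne\{0\}$.*

(a) *If $\lambda N$ is not orthogonal to $N$, then the eventual shadowing property fails for some quadratic $V\in\mathcal V_n$.*

(b) *If $\lambda N\perp N$, then it holds for every $V\in\mathcal V_n$ satisfying* (G). *This includes every $V\in\mathcal V_n$ with $V(x)=O(\|x\|^3)$ as $\|x\|\to\infty$.*

(c) *If $\lambda N\perp N$ and $\omega:[0,\infty)\to(0,\infty)$ tends to infinity, then it fails for some $C^\infty$ function $V\in\mathcal V_n$ with $V(x)=o(\|x\|^3\omega(\|x\|))$, although every orbit converges exponentially to the minimizer.*

These examples supply the main part of the necessity in the following classification.

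**Theorem 2.4.** *For an invertible $n\times n$ matrix $\lambda$, the following are equivalent.*

(i) *$\lambda+\lambda^\top$ is positive definite.*

(ii) *The ADMM flow is point contracting for every $V\in\mathcal V_n$.*

(iii) *The ADMM flow has the eventual shadowing property for every $V\in\mathcal V_n$.*

When $\lambda+\lambda^\top$ has a negative eigenvalue, our counterexample to (iii) is simply a solution which blows up in finite time.

Thus symmetry can be dropped from the theorem of [8], but this has a large effect on the constants. For $\lambda=I$ and $\nabla^2V\succeq I$, we have $\|\varphi_t(x)\|\le e^{-t}\|x\|$. Hence every $\delta$-pseudo-orbit of $\varphi_T$ is eventually $\epsilon$-shadowed once $\epsilon>\delta/(1-e^{-T})$, in every dimension. For $n=2d+1$, identify $\mathbb R^n$ with $\mathbb C^d\times\mathbb R$ and set

$$\lambda_\theta(z,s)=(e^{\mathrm i\theta}z,s),\qquad 0<\theta<\pi/2.$$

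This orthogonal matrix satisfies (i), and $\|\lambda_\theta-I\|\le\theta$.

**Theorem 2.5.** *For each $\theta\in(0,\pi/2)$ there are $c>0$ and $n_0$ with the following property. For every odd $n\ge n_0$ and all $T,\delta>0$, there are a $C^\infty$ function $V$, with $\nabla^2V\succeq I$ and minimizer $0$, and a point $x_0$ such that the ADMM flow for $V$ and $\lambda_\theta$ satisfies*

$$\|\varphi_T(x_0)\|>2\exp(e^{cn}-T)\,\|x_0\|. \tag{2.2}$$

*Moreover, $\varphi_T$ has a periodic $\delta$-pseudo-orbit which is not eventually $\epsilon$-shadowed for $\epsilon=\exp(e^{cn}-T)\,\delta$.*

## 3. Proof of the theorems

Theorem 2.3 rests on four lemmas. The first uses the standard device of adding a cross term to the energy of a damped system (cf. [7]). Its hypothesis on $\lambda$ is the real form of the criterion for $H$-stability in [2].

**Lemma 3.1.** *Let $\lambda$ be as in Theorem 2.3 with $\lambda N\perp N$, and let $V\in\mathcal V_n$. There is $\rho>0$ such that $V(\varphi_t(x))\le3e^{-\rho t}V(x)$ for all $x$ and $t\ge0$. If $V$ satisfies* (G), *then the flow has the eventual shadowing property.*

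*Proof.* Let $P$ be the orthogonal projection onto $N$ and $Q=I-P$. There is $\sigma>0$ with $\langle\lambda g,g\rangle\ge\sigma\|Qg\|^2$ for all $g$. Consider the symmetric matrix $S=P\lambda^{-1}+(\lambda^{-1})^\top P$. Since $P\lambda P=0$, we have $S\lambda P=P$, and so

$$S\lambda=I+(S\lambda-I)Q.$$

Put $b=\|S\lambda-I\|$ and choose $a>0$ with $a\|S\|\le\mu/2$ and $ab^2\le2\sigma\mu$. By (2.1), the function $W(x)=V(x)+\frac a2\langle Sx,x\rangle$ satisfies $\frac12V\le W\le\frac32V$. Along a solution, with $g=\nabla V(X)$,

$$\begin{aligned}\dot W&=-\langle\lambda g,g\rangle-a\langle X,S\lambda g\rangle\\&\le-\sigma\|Qg\|^2-aV-\frac{a\mu}2\|X\|^2+ab\|X\|\|Qg\|\\&\le-aV\le-\frac{2a}3W.\end{aligned}$$

This gives the first assertion with $\rho=2a/3$.

Fix $T$ with $3e^{-\rho T}\le1/4$. Under (G), the function $\log(1+V)$ is $C$-Lipschitz. If $e^{C\delta}\le2$, then every $\delta$-pseudo-orbit of $\varphi_T$ satisfies

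$$V(x_{k+1})\le e^{C\delta}\Big(1+\frac{V(x_k)}4\Big)-1\le\frac{V(x_k)}2+e^{C\delta}-1.$$

Hence $\limsup V(x_k)\le2(e^{C\delta}-1)$. By (2.1), the fixed point $0$ eventually $\epsilon$-shadows $(x_k)$ when $\delta$ is small. □

The basic example of such a flow is the oscillator

$$\dot\xi=\eta,\qquad\dot\eta=-\gamma\eta-U'(\xi),\qquad\gamma>0. \tag{3.1}$$

It is the ADMM flow for

$$E(\xi,\eta)=U(\xi)+\frac{\eta^2}2\quad\text{and}\quad\Lambda_\gamma=\begin{pmatrix}0&-1\\1&\gamma\end{pmatrix}.$$

If (G) fails, a small jump at a suitable turning point restores all the energy lost to friction. The difficulty is to arrange that the particle is at a turning point exactly at time $T$.

**Lemma 3.2.** *Let $U\in\mathcal V_1$ be an even function which does not satisfy* (G), *and let $\gamma,T,\delta>0$. Then the time $T$-map of* (3.1) *has $\delta$-pseudo-orbits of period one or two arbitrarily far from the origin. Consequently, the flow of* (3.1) *does not have the eventual shadowing property.*

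*Proof.* We let $R\to\infty$ along a sequence on which $U'(R)/U(R)\to\infty$. Put

$$\kappa=e^{2\gamma T},\qquad E_1=\kappa U(R),\qquad E_2=U(R+\delta).$$

Convexity gives $E_2\ge\delta U'(R)$. Together with (2.1), this yields

$$E_2/E_1\to\infty,\qquad E_1\ge\mu R^2/2. \tag{3.2}$$

For large $R\ge\delta$, there are therefore $R<a_1<a_2=R+\delta$ with $U(a_i)=E_i$.

For $a\in[a_1,a_2]$, consider the solution starting at $(a,0)$. Since $-2\gamma E\le\dot E\le0$, we have

$$U(R)\le U(a)/\kappa\le E\le U(a)\quad\text{on }[0,T].$$

Thus $|\xi|\le R+\delta\le2R$ on $[0,T]$. At each zero of $\eta$ in $[0,T]$, we have $|\xi|\ge R$ and $\dot\eta=-U'(\xi)\ne0$. So these zeros are simple, and $\xi$ has opposite signs at consecutive zeros. Let $m(a)$ be the number of zeros in $(0,T]$.

Between consecutive zeros, the particle travels a distance at least $2R$. Hence $2Rm(a_1)\le T\sqrt{2E_1}$, and (3.2) gives

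$$m(a_1)+1=O\big(\sqrt{E_1}/R\big). \tag{3.3}$$

For $a=a_2$, we use $\xi U'(\xi)\ge U(\xi)$ to get

$$\frac d{dt}\Big(\xi\eta+\frac\gamma2\xi^2\Big)=\eta^2-\xi U'(\xi)\le\frac32\eta^2-E.$$

Integration gives

$$\frac32\int_0^T\eta^2\,dt\ge\frac{TE_2}\kappa-2R\sqrt{2E_2}-2\gamma R^2.$$

Since $E_2/R^2\to\infty$, for large $R$ we obtain

$$\frac{TE_2}{2\kappa}\le\int_0^T\eta^2\,dt\le\sqrt{2E_2}\int_0^T|\eta|\,dt\le4R\sqrt{2E_2}\,(m(a_2)+1).$$

By (3.2) and (3.3), it follows that $m(a_2)>m(a_1)$ for large $R$.

Suppose that $\eta(T)\ne0$ for all $a\in[a_1,a_2]$. All zeros are simple, including the one at $t=0$, so $m$ would be locally constant. This is a contradiction. Hence, for some $a\in[a_1,a_2]$,

$$\varphi_T(a,0)=(sa',0)\quad\text{with } s\in\{-1,1\},\ a'\in[R,R+\delta].$$

The map $\varphi_T$ is odd, so $z_k=(s^ka,0)$ is a $\delta$-pseudo-orbit. All true orbits tend to $0$ by Lemma 3.1. Thus $(z_k)$ is not eventually $\epsilon$-shadowed for any $\epsilon<R$. Since $T$ and $\delta$ are arbitrary, the lemma follows. □

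From now on, $\psi$ is a fixed convex $C^\infty$ function on $\mathbb R$ with $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,\infty)$ and $\psi'=1$ on $[1,\infty)$. Note that $0\le\psi(t)\le\max\{t,0\}$.

**Lemma 3.3.** *If $\omega\to\infty$, then there is an even $C^\infty$ function $U$ with $U(0)=0$, $U''\ge1$ and $U(\xi)=o(|\xi|^3\omega(|\xi|))$ which does not satisfy* (G).

*Proof.* For $j\ge1$, choose $R_j$ and $s_j=jR_j^2$ successively so that $R_j\ge1+\sum_{i<j}s_i$ and $\omega\ge j^2$ on $[R_j,\infty)$. Then $R_{j+1}\ge R_j+1$. Define

$$U(\xi)=\frac{\xi^2}2+\sum_{j\ge1}\psi\big(s_j(|\xi|-R_j)\big).$$

The sum is locally finite, and its terms are smooth and convex. For $R_j\le\xi\le R_{j+1}$,

$$U(\xi)\le\frac{\xi^2}2+(R_j+jR_j^2)\xi\le(j+2)\xi^3\le\frac{j+2}{j^2}\,\xi^3\omega(\xi).$$

At $\xi=R_j+1/s_j$, we have $U'(\xi)\ge jR_j^2$ and $U(\xi)\le4R_j^2+1$. So (G) fails. □

The next lemma transfers examples to higher dimensions.

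**Lemma 3.4.** *Let $\Pi:\mathbb R^n\to\mathbb R^k$ be linear, and assume that $\lambda_0=\Pi\lambda\Pi^\top$ is invertible. For each $F\in\mathcal V_k$ there is a quadratic form $q$ such that $V=F\circ\Pi+q$ belongs to $\mathcal V_n$ and the following holds. If the flow for $V$ and $\lambda$ has the eventual shadowing property, then so does the flow for $F$ and $\lambda_0$.*

*Proof.* Since $\lambda_0$ is invertible, $\mathbb R^n=\operatorname{ran}\Pi^\top\oplus\ker(\Pi\lambda)$. Let $P$ be the orthogonal projection onto $\ker(\Pi\lambda)$ and $q(x)=\frac12\|Px\|^2$. If $\Pi x=0$ and $Px=0$, then $x$ is orthogonal to both summands, so $x=0$. Thus $V\in\mathcal V_n$. Moreover,

$$\Pi\lambda\nabla V(x)=\lambda_0\nabla F(\Pi x).$$

As $\Pi$ is onto, forward completeness passes to the flow $\varphi^0$ for $F$ and $\lambda_0$, and $\Pi\varphi_T=\varphi^0_T\Pi$.

Let $\Pi^+$ be a linear right inverse of $\Pi$. Given a $\delta$-pseudo-orbit $(z_j)$ of $\varphi_T^0$, put

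$$x_0=\Pi^+z_0,\qquad x_{j+1}=\varphi_T(x_j)+\Pi^+\big(z_{j+1}-\varphi^0_T(z_j)\big).$$

This is a $\|\Pi^+\|\delta$-pseudo-orbit of $\varphi_T$ with $\Pi x_j=z_j$. If $x$ eventually $\epsilon$-shadows it, then $\Pi x$ eventually $\|\Pi\|\epsilon$-shadows $(z_j)$. □

*Proof of Theorem 2.3.* The first part of (b) is Lemma 3.1. Suppose that $V=O(\|x\|^3)$. For $\|x\|\ge1$ and $e=\nabla V(x)/\|\nabla V(x)\|$, convexity gives

$$\|x\|\,\|\nabla V(x)\|\le V(x+\|x\|e)=O(\|x\|^3).$$

So (G) follows from (2.1).

For (a) and (c), choose a unit vector $p\in N$ and a vector $p'$ with $\langle p',\lambda p\rangle=1$. In case (a), we can choose both in $N$. In case (c), necessarily $p'\notin N$. Put $\Pi x=(\langle p,x\rangle,\langle p',x\rangle)$. Since $\lambda^\top p=-\lambda p$,

$$\Pi\lambda\Pi^\top=\Lambda_\gamma,\qquad\gamma=\langle\lambda p',p'\rangle.$$

In case (a), $\gamma=0$. For $F=(\xi^2+\eta^2)/2$, each $\varphi_T^0$ is a rotation. Its orbits are bounded, while $z_k=k\delta\,\varphi^0_{kT}(1,0)$ is an unbounded $\delta$-pseudo-orbit. Lemma 3.4 gives the required quadratic $V$.

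In case (c), $\gamma>0$. Take $F=U(\xi)+\eta^2/2$ with $U$ from Lemma 3.3. By Lemmas 3.2 and 3.4, the eventual shadowing property fails for a smooth $V\in\mathcal V_n$ with $0\le V(x)\le U(\|x\|)+O(\|x\|^2)$. Its orbits converge exponentially by Lemma 3.1. □

We turn to Theorem 2.4. The proof in [8] uses a quadratic Lyapunov function which depends on the symmetry of $\lambda$. We estimate the length of the orbits instead. The length bounds in [3, 9, 13] are for self-contracted curves, whereas our orbits can move away from their limit, as (2.2) shows. The next lemma adapts the averaging over directions in [9]. Induction on the dimension is also used, in a different form, in [13].

**Lemma 3.5.** *For each $k\ge1$ and $c\in(0,1]$ there is $\varepsilon=\varepsilon(k,c)\in(0,c]$ with the following property. Let $I$ be a compact interval, $x:I\to\mathbb R^k$ a $C^1$ map and $\nu:I\to\mathbb R^k$ a continuous map such that*

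$$\|\dot x\|\le1,\qquad\|\nu\|\le1,\qquad\langle\nu,\dot x\rangle\ge c,$$

$$\langle\nu(s),x(s)-x(t)\rangle\ge-\varepsilon(s-t)\quad\text{for } t\le s. \tag{3.4}$$

*Then $\langle\nu(s),x(t)-x(s)\rangle\ge\varepsilon|I|$ for some $s,t\in I$.*

*Proof.* If $k=1$, then $\nu$ and $\dot x$ have the same constant sign and absolute values at least $c$. We take $\varepsilon=c^2$, $s=\min I$ and $t=\max I$.

Let $k\ge2$ and put

$$\beta=\frac12\varepsilon(k-1,c/2),\qquad v=\frac{(\beta^2/8)^k}{k!},\qquad\varepsilon=\frac{\beta v}{12}.$$

For a compact interval $J\subset I$, let $w(J)=\min_{\|e\|=1}\max_{s\in J}|\langle e,\nu(s)\rangle|$.

Suppose that $w(J)\le\beta$, and project $x$ and $\nu$ onto $e^\perp$ for a minimizing $e$. On $J$, this changes $\langle\nu,\dot x\rangle$ by at most $\beta\le c/2$, and it changes $\langle\nu(s),x(s)-x(t)\rangle$ by at most $\beta|s-t|$. Since $\varepsilon+\beta\le2\beta$, the induction hypothesis applies to the projections. Returning to $x$ and $\nu$, we find $s_J,t_J\in J$ with

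$$\langle\nu(s_J),x(t_J)-x(s_J)\rangle\ge\beta|J|. \tag{3.5}$$

The number $w(J)$ is continuous in the endpoints of $J$. It is less than $\beta$ for all short $J$, because $k\ge2$ and $\nu$ is uniformly continuous. So we can cut $I$ into consecutive intervals $J_1,\dots,J_m$ with $w(J_i)=\beta$ for $i<m$ and $w(J_m)\le\beta$. If $|J_m|\ge|I|/2$, then (3.5) finishes the proof. Assume otherwise.

Let $J=J_i$ with $i<m$. We can successively choose $k$ vectors in $\nu(J)$, each at distance at least $\beta$ from the span of the preceding ones. Hence $N_J=\operatorname{conv}(\{0\}\cup\nu(J))$ has volume at least $\beta^k/k!$. The set

$$A_J=\Big(1-\frac\beta4\Big)\nu(s_J)+\frac\beta4N_J$$

has volume at least $2^kv$. It lies in the unit ball, whose volume is at most $2^k$. By averaging over this ball, there is a vector $u$ such that the intervals $J$ with $u\in A_J$ have total length at least $v|I|/2$. List them from left to right as $I_1,\dots,I_l$, and put $t_a=t_{I_a}$.

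For each $a$, we can write $u=\int\nu\,d\pi_a$. Here $\pi_a$ is the sum of a mass $1-\beta/4$ at $s_{I_a}$ and a nonnegative finitely supported measure on $I_a$ of mass at most $\beta/4$. Put $F_a=\int\langle\nu,x\rangle\,d\pi_a$. By (3.5) and (3.4), respectively,

$$\begin{aligned}\langle u,x(t_a)\rangle-F_a&\ge\Big(\Big(1-\frac\beta4\Big)\beta-\frac\beta4\Big)|I_a|\ge\frac\beta2|I_a|&&(a\le l),\\F_{a+1}-\langle u,x(t_a)\rangle&\ge-\varepsilon\,(\max I_{a+1}-\min I_a)&&(a<l).\end{aligned}$$

The numbers $\max I_{a+1}-\min I_a$ have sum at most $2|I|$. Adding all the inequalities, we get

$$\int\langle\nu(s),x(t_l)-x(s)\rangle\,d\pi_1(s)=\langle u,x(t_l)\rangle-F_1\ge\Big(\frac{\beta v}4-2\varepsilon\Big)|I|=\varepsilon|I|.$$

Since $\pi_1$ has mass at most one, the integrand is at least $\varepsilon|I|$ at some $s$. □

**Lemma 3.6.** *If $\lambda+\lambda^\top$ is positive definite and $V\in\mathcal V_n$, then the ADMM flow is point contracting, with $x_*$ the minimizer of $V$.*

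*Proof.* Choose $\sigma>0$ with $\langle\lambda g,g\rangle\ge\sigma\|g\|^2$ for all $g$. Put $c=\sigma/\|\lambda\|$ and $\varepsilon=\varepsilon(n,c)$. Let $X$ be a solution with $r=\|X(0)\|>0$, and parametrize a compact initial arc of it by arc length as $y:[0,\ell]\to\mathbb R^n$. The unit vector $\nu=\nabla V(y)/\|\nabla V(y)\|$ satisfies $\langle\nu,-\dot y\rangle\ge c$. Since $V$ is convex and decreases along $y$,

$$\langle\nu(s),y(t)\rangle\le\langle\nu(s),y(s)\rangle\quad(t\ge s),\qquad\langle\nu(s),y(s)\rangle\ge0. \tag{3.6}$$

Put $r_j=(4/\varepsilon)^jr$ for $j\ge0$. Whenever $r_j\le\ell$, we have $\|y\|\le2r_j$ on $[0,r_j]$, and Lemma 3.5 applies on this interval with time reversed. With (3.6), it gives $s_j,t_j\in[0,r_j]$ such that

$$\langle\nu(s_j),y(t_j)\rangle\ge\varepsilon r_j.$$

For $i<j$, on the other hand,

$$\langle\nu(s_i),y(t_j)\rangle\le2r_i\le\varepsilon r_j/2.$$

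This follows from $\|y(t_j)\|\le2r_i$ if $t_j\le r_i$, and from (3.6) otherwise. Subtracting and using $\|y(t_j)\|\le2r_j$, we get $\|\nu(s_j)-\nu(s_i)\|\ge\varepsilon/4$.

The number of unit vectors with this separation is bounded in terms of $n$ and $\varepsilon$. Hence $\ell\le Cr$, where $C$ depends only on $\lambda$. Since $\|\dot X\|\ge\sigma\mu\|X\|$, every solution satisfies

$$\|X(t)\|\le(1+C)\|X(s)\|\quad(t\ge s),\qquad\sigma\mu\int_0^\infty\|X(s)\|\,ds\le C\|X(0)\|.$$

Integrating the first inequality over $s\in[0,t]$ gives $t\|X(t)\|\le C(1+C)\|X(0)\|/(\sigma\mu)$. So the norm is at least halved in time $T_0=2C(1+C)/(\sigma\mu)$, and

$$\|X(t)\|\le2(1+C)\,2^{-t/T_0}\|X(0)\|.\qquad\square$$

*Proof of Theorem 2.4.* Lemma 3.6 shows that (i) implies (ii). The implication from (ii) to (iii) is [8, Lemma 3.3]: if $Ke^{-\rho T}\le1/2$, then every $\delta$-pseudo-orbit of $\varphi_T$ satisfies $\limsup\|x_k-x_*\|\le2\delta$.

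Suppose that (i) fails. If $\lambda+\lambda^\top\succeq0$, then (iii) fails by Theorem 2.3(a) or (c). Otherwise, there is $p$ with $\langle\lambda p,p\rangle=-1$. Apply Lemma 3.4 with $\Pi x=\langle p,x\rangle$ and $F=\xi^2/2+\xi^4/4$. The reduced equation $\dot\xi=\xi+\xi^3$ has solutions which blow up in finite time, so (iii) fails again. □

To prove Theorem 2.5, we first show that certain polygons can be approximated by orbits. We add one steep convex term for each edge. An inductive construction of a convex function along a trajectory was used, for a different purpose, by Attia and Koren [1].

**Lemma 3.7.** *Let $\lambda+\lambda^\top$ be positive definite. Let $y_0,\dots,y_M\in\mathbb R^n$ with $\lambda y_0=y_0$, and assume that the vectors $g_j=\lambda^{-1}(y_{j+1}-y_j)$ satisfy*

$$\langle g_j,y_j-y\rangle>0\quad\text{for } y\in\{0,y_0,\dots,y_{j-1}\},\quad0\le j<M. \tag{3.7}$$

*Then, for every $\zeta>0$, there are a $C^\infty$ function $V$ with $\nabla^2V\succeq I$, a time $\tau\in[0,\zeta]$ and a solution $X$ of* (1.1) *on $[-\tau,\infty)$ such that $\|X(-\tau)-y_M\|\le\zeta$ and $X(t)=e^{-t}y_0$ for $t\ge0$.*

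*Proof.* We prove by induction on $j$ that the assertion holds with $y_j$ in place of $y_M$, for every $\zeta>0$, with two further properties:

1. The trajectory lies within $\zeta$ of $\operatorname{conv}\{0,y_0,\dots,y_j\}$.
2. If $j<M$, then $\langle g_j,X(t)-X(-\tau)\rangle\le0$ for all $t\ge-\tau$, and $\langle g_j,\dot X(-\tau)\rangle<0$.

For $j=0$, take $V=\frac12\|x\|^2$ and $\tau=0$.

Let $V$, $X$ and $\tau$ be given for some $j<M$, with a tolerance $\zeta'$ to be chosen. Put

$$p=X(-\tau),\qquad v=\lambda g_j=y_{j+1}-y_j,\qquad\ell(x)=\frac{\langle g_j,x\rangle}{\langle g_j,v\rangle},\qquad\sigma=\ell(x-p).$$

Here $\langle g_j,v\rangle>0$, because $g_j\ne0$. For $a>0$, let $V_a=V+a\langle g_j,v\rangle\psi(\sigma)$. Then $\nabla^2V_a\succeq I$, and $X$ remains a solution for $V_a$ by property 2.

We continue this solution backward from $p$. With $F=\lambda\nabla V$, the backward equation is $x'=F(x)+a\psi'(\sigma)v$. As long as $D:=\sigma'=\ell(F(x))+a\psi'(\sigma)$ is positive,

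$$\frac{dx}{d\sigma}=v+\frac{F(x)-\ell(F(x))v}D.$$

By property 2, $\ell(F(p))>0$. So $D$ has a positive lower bound on a neighborhood of $p$, uniformly in $a$. For small $\sigma_0\in(0,1/2)$, the solution therefore reaches $\sigma=\sigma_0$ in time $O(\sigma_0)$ along an arc of length $O(\sigma_0)$, uniformly in $a$.

On the set where $\sigma\ge\sigma_0$ and $\|x-p\|\le\|v\|+1$, we have $D\ge a\psi'(\sigma_0)-O(1)$. Hence, for large $a$, the solution continues up to $\sigma=1$. As $a\to\infty$, the time spent on $[\sigma_0,1]$ tends to zero, and $dx/d\sigma\to v$ uniformly there.

Choose $\zeta'$ small, then $\sigma_0$ small, and then $a$ large. The added arc takes an arbitrarily short time and is arbitrarily close to $y_j+\sigma v$, $0\le\sigma\le1$. This gives everything for $j+1$ except property 2.

Suppose that $j+1<M$. By (3.7), $\langle g_{j+1},v\rangle>0$, so $\langle g_{j+1},dx/d\sigma\rangle>0$ on $[1/2,1]$. The rest of the trajectory is arbitrarily close to $\operatorname{conv}\{0,y_0,\dots,y_j,y_j+v/2\}$. On this set, the function $\langle g_{j+1},\,\cdot\,-y_{j+1}\rangle$ has a negative maximum, again by (3.7). Since the new initial point is arbitrarily close to $y_{j+1}$, property 2 follows. □

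**Lemma 3.8.** *For each $\theta\in(0,\pi/2)$ there are $r\in(1/2,1)$ and $c'>0$ such that, for all large odd $n$, some points $y_0,\dots,y_M$ satisfy the hypotheses of Lemma 3.7 for $\lambda_\theta$, with*

$$\|y_0\|=\frac12,\qquad\|y_M\|=\sqrt2\,r^M,\qquad M\ge e^{c'n}.$$

*Proof.* For an integer $m\ge2$, put $h=\pi/(2m)$, $\alpha=\theta/(2m)$ and

$$f(s)=\cos h\cos(s-\alpha)-\cos s=\cos h\sin\alpha\sin s-(1-\cos h\cos\alpha)\cos s.$$

The function $f$ increases on $[0,\pi/2]$, and $f(\theta)=\theta\sin\theta/(2m)+O(m^{-2})$. Fix $m$ so that $f(\theta)>0$.

Given unit vectors $e_0,\dots,e_L\in\mathbb R^d$, put $M=mL$ and define $w_0,\dots,w_M$ by

$$w_{am+k}=\cos(kh)\,e_a+\sin(kh)\,e_{a+1},\qquad0\le a<L,\quad0\le k\le m.$$

For $l\le j$, let $b(j,l)=\langle w_j,w_l\rangle\cos(\theta-(j-l)\alpha)$.

We first compute these numbers when the $e_a$ are orthonormal. For $j=am+k$ with $k<m$,

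$$w_{j+1}=\cos h\,w_j+\sin h\,\big(-\sin(kh)\,e_a+\cos(kh)\,e_{a+1}\big).$$

The vector in parentheses has a nonpositive inner product with $w_l$ for every $l\le j$. Thus

$$0\le\langle w_{j+1},w_l\rangle\le\cos h\,\langle w_j,w_l\rangle\qquad(l\le j).$$

In particular, $\langle w_j,w_l\rangle\le\cos h$ for $l<j$. If $j-l<2m$, then $s=\theta-(j-l)\alpha$ lies in $[\alpha,\theta]$, and $b(j+1,l)-b(j,l)\le\langle w_j,w_l\rangle f(s)$. If $j-l\ge2m$, then $w_j\perp w_l$. In summary,

$$\begin{aligned}b(j+1,j)-b(j,j)&=f(\theta),\\b(j+1,l)-b(j,l)&\le f(\theta)\cos h&&(0<j-l<2m),\\b(j,l)&=0&&(j-l\ge2m).\end{aligned} \tag{3.8}$$

Now let $r\in(1/2,1)$ and $\kappa=(1-r)/4$, and assume only that $|\langle e_a,e_{a'}\rangle|\le\kappa$ for $a\ne a'$. Each $b(j,l)$ then differs from its orthonormal value by at most $2\kappa$. Define points of $\mathbb C^d\times\mathbb R$ by

$$y_0=(0,\tfrac12),\qquad y_j=r^j\,(e^{\mathrm ij\alpha}w_j,\,1)\quad(1\le j\le M).$$

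For $1\le l\le j$, we have $\langle\lambda_\theta^{-1}y_j,y_l\rangle=r^{j+l}(b(j,l)+1)$. Hence $\langle g_j,y_l\rangle=r^{2j}G(j,l)$ for $1\le l\le j<M$, where

$$G(j,l)=r^{l-j}\big(r\,b(j+1,l)-b(j,l)-(1-r)\big).$$

If $j-l\ge2m$, then $G(j,l)\le r^{l-j}(4\kappa-(1-r))=0$. If $j-l<2m$, then $G(j,l)$ differs from the corresponding left-hand side of (3.8) by $O(1-r)$, with a constant depending only on $m$. We can therefore fix $r$, depending only on $\theta$, so that

$$G(j,j)>0\quad\text{and}\quad G(j,j)>G(j,l)\quad(1\le l<j).$$

Also, $\langle g_j,y_0\rangle=-r^j(1-r)/2<0$ for $j\ge1$, and $\langle g_0,y_0\rangle=(r-\frac12)/2>0$. This proves (3.7). Clearly $\lambda_\theta y_0=y_0$, and $\|y_M\|=\sqrt2\,r^M$ since $w_M=e_L$.

It remains to choose many almost orthogonal vectors, which is done in the usual way. Take $L+1=\lfloor e^{\kappa^2d/4}\rfloor$ independent uniform random points of $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle e_a,e_{a'}\rangle|>\kappa$ is at most $L(L+1)e^{-\kappa^2d/2}<1$. So the required vectors exist, and we can take $c'=\kappa^2/10$. □

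*Proof of Theorem 2.5.* Apply Lemma 3.7 to the points of Lemma 3.8, with $\zeta=\min\{T,r^M/2\}$. Since $X(t)\to0$, Lemma 3.6 shows that $0$ is the minimizer of $V$ and attracts every orbit. The point $x_0=X(-\tau)$ satisfies

$$0<\|x_0\|\le2r^M,\qquad\|\varphi_T(x_0)\|=\tfrac12e^{-(T-\tau)}\ge\tfrac12e^{-T}.$$

This gives (2.2) with $c=c'/2$ for all large $n$, independently of $T$.

Replacing $V$ by $s^2V(\cdot/s)$ multiplies the orbits by $s$ and preserves $\nabla^2V\succeq I$. So we may assume that $\|x_0\|=\delta/2$. Choose $k\ge2$ with $\|\varphi_{kT}(x_0)\|\le\delta/2$. Repeating the finite sequence

$$x_0,\ \varphi_T(x_0),\ \dots,\ \varphi_{(k-1)T}(x_0)$$

gives a periodic $\delta$-pseudo-orbit. By (2.2), it contains a point of norm greater than $\epsilon$. Since all true orbits tend to $0$, it is not eventually $\epsilon$-shadowed. □

## 4. Shadowing and nonshadowing for a damped second order ODE

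The model of accelerated ADMM in [4] has friction $r/t$, and [8] treats the autonomous case $r=0$. In this section, we consider a constant friction $\gamma>0$:

$$\begin{cases}\dot X=Y,\\\dot Y=-\gamma Y-\lambda\nabla V(X),\end{cases} \tag{4.1}$$

where $\lambda$ is symmetric positive definite. The obstruction found in [8, Theorem 4.1] is the conservation of energy, and friction removes it. This restores the eventual shadowing property for functions of at most cubic growth, but not for all strongly convex functions.

**Theorem 4.1.** *Let $\lambda$ be a symmetric positive definite $n\times n$ matrix.*

(a) *If $V\in\mathcal V_n$ satisfies* (G), *in particular if $V(x)=O(\|x\|^3)$, then the flow of* (4.1) *has the eventual shadowing property for every $\gamma>0$.*

(b) *For every positive function $\omega\to\infty$, there is a $C^\infty$ function $V\in\mathcal V_n$ with $V(x)=o(\|x\|^3\omega(\|x\|))$ for which the property fails for every $\gamma>0$.*

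(c) *If $\lambda$ is a multiple of the identity, $V\in\mathcal V_n$ is radial and $\gamma>0$, then the property holds if and only if $V$ satisfies* (G).

*Proof.* The system (4.1) is the ADMM flow in $\mathbb R^{2n}$ for

$$E(X,Y)=V(X)+\frac12\langle\lambda^{-1}Y,Y\rangle\quad\text{and}\quad\Lambda=\begin{pmatrix}0&-\lambda\\\lambda&\gamma\lambda\end{pmatrix}.$$

The matrix $\Lambda$ is invertible, and $\Lambda+\Lambda^\top=\operatorname{diag}(0,2\gamma\lambda)$. So $N=\mathbb R^n\times\{0\}$ is orthogonal to $\Lambda N=\{0\}\times\mathbb R^n$. By Lemma 3.1, all orbits tend to the origin. If $V$ satisfies (G), then so does $E$. Thus (a) follows from Theorem 2.3(b).

For (b), take $U$ from Lemma 3.3 and a unit vector $p$ with $\lambda p=\alpha p$. Put

$$V(x)=\frac1\alpha U(\langle p,x\rangle)+\frac12\|x-\langle p,x\rangle p\|^2.$$

This function has the required growth and does not depend on $\gamma$. The plane $\{(\xi p,\eta p)\}$ is invariant, and (4.1) reduces to (3.1) on it. For all $T,\delta>0$, Lemma 3.2 gives periodic $\delta$-pseudo-orbits of $\varphi_T$ arbitrarily far from the origin. Since all true orbits in $\mathbb R^{2n}$ tend to the origin, the eventual shadowing property fails.

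For (c), sufficiency is (a). Let $\lambda=\alpha I$, and suppose that the radial function $V$ does not satisfy (G). For a unit vector $p$, the even function $U(\xi)=\alpha V(\xi p)$ does not satisfy (G) either. The same plane is invariant, and the argument for (b) applies. □

For example, on the line, the flow of (4.1) has the eventual shadowing property for $V(x)=\cosh x$ and every $\gamma>0$. For $V(x)=e^{x^2}$, it has the property for no $\gamma>0$.

## 5. Conclusion

The eventual shadowing theorem of [8] extends, for all $C^2$ strongly convex functions, exactly to the matrices with positive definite symmetric part. For the borderline matrices with $\lambda N\perp N$, and for the second order flow with constant positive friction, the property is guaranteed by the bound $V=O(\|x\|^3)$. This bound cannot be relaxed by any factor tending to infinity.

Two questions remain. The constant produced by Lemma 3.6 is much larger than the doubly exponential lower bound of Theorem 2.5, so the optimal dependence on the dimension is not determined. Also, the exact criterion in Theorem 4.1(c) covers only radial functions and scalar matrices, and we do not have one for general $V$.

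## 6. Appendix

We explain how nonsymmetric matrices arise from ADMM. The derivation is formal, follows the two-block computation in [4, 8], and is not used in the proofs.

Let $V(x)=\sum_{i=1}^pf_i(x_i)+g(Ax)$, where $f_i$ and $g$ are smooth and convex, $A=[A_1,\dots,A_p]$, and each $A_i$ has full column rank. With penalty $\rho$, multi-block ADMM performs the following updates in order:

$$\begin{aligned}x_i^{k+1}&=\operatorname*{arg\,min}_{x_i}\ f_i(x_i)+\frac\rho2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-z^k+u^k\Big\|^2,\\z^{k+1}&=\operatorname*{arg\,min}_z\ g(z)+\frac\rho2\|Ax^{k+1}-z+u^k\|^2,\\u^{k+1}&=u^k+Ax^{k+1}-z^{k+1}.\end{aligned}$$

Eliminating $u^k$ from the optimality conditions gives

$$0=\nabla f_i(x_i^{k+1})+A_i^\top\nabla g(z^{k+1})+\rho A_i^\top\Big(z^{k+1}-z^k-\sum_{j>i}A_j(x_j^{k+1}-x_j^k)\Big).$$

Put $t=k/\rho$ and let $\rho\to\infty$. The update of $u$ yields $Z=AX$ for the limiting trajectories, and hence

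$$\sum_{j\le i}A_i^\top A_j\dot X_j+\nabla_iV(X)=0,\qquad1\le i\le p.$$

This is (1.1) with $\lambda=B^{-1}$, where $B$ is the block lower triangular part of $A^\top A$, including the diagonal blocks. Since

$$2\langle Bx,x\rangle=\|Ax\|^2+\sum_{i=1}^p\|A_ix_i\|^2>0\quad\text{for } x\ne0,$$

the matrix $\lambda$ satisfies condition (i) of Theorem 2.4. It is symmetric only if $A_i^\top A_j=0$ for all $i\ne j$.
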